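# Continuous-time conditional regret-matching can miss the unique equilibrium of a potential game

Claude

*Autonomous unpublished manuscript*

**Abstract**

In continuous time, dynamics based on unconditional regrets lead to Nash equilibria in two-person potential games, and dynamics based on conditional regrets lead to correlated equilibria in all games. We show that the first result does not extend to the second kind of dynamics. We construct a two-person game with identical payoffs and a unique Nash equilibrium, together with an open set of initial conditions from which continuous-time conditional regret-matching eliminates the equilibrium actions. The equilibrium yields the highest payoff of the game, whereas the limit payoff can be made arbitrarily close to the lowest, relative to the payoff range. The game has payoff ties. We also show that one conclusion does extend: under the same dynamics, the time average of the potential converges in every finite potential game.

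*JEL classification:* C7; C6

## 1. Introduction

Hart and Mas-Colell (2003) study two kinds of regret-based dynamics in continuous time. When play is driven by unconditional regrets, the marginal distributions of play approach the set of Nash equilibria in every two-person potential game, and the average payoff converges (their Theorem 4.4 and Corollary 4.6). When it is driven by conditional regrets, the joint distribution approaches the set of correlated equilibria in every game (their Corollary 5.2). Having no conditional regret is the stronger requirement, so one may expect the second kind of dynamics to do at least as well in potential games. The purpose of this paper is to show that this fails for its basic instance, conditional regret-matching.

There is a good reason to expect convergence. We will see that in potential games the dynamics has a monotone energy function, which makes the time average of the potential converge. Nevertheless, there is a two-person game with identical payoffs whose only Nash equilibrium is pure, strict and efficient, and in which play cycles forever among other actions. This happens from an open set of initial conditions, so it does not depend on a symmetric start. Each player always has some positive regret, so it does not depend on a convention for play in the absence of regret.

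The closest earlier work concerns unconditional regrets. Viossat and Zapechelnyuk (2013) derive convergence in two-person potential games from a connection with fictitious play. In discrete time, Anagnostides et al. (2025) show that convergence can be exponentially slow. Lin et al. (2026) prove that discrete-time regret-matching with expected payoffs converges to a single equilibrium in two-person potential games. They also give a counterexample with more players, based on a specially selected initial regret. We know of no earlier result that settles the question for the continuous-time conditional dynamics.

Some ingredients of our construction have precedents. Cycles with geometrically growing durations go back to Shapley (1964). Viossat (2007) adds to a cycle an action that carries the equilibrium but is never adopted. Anagnostides et al. (2026) and Lin et al. (2026) use alternatives that are profitable at times but not cumulatively, and the latter also run two copies of a game side by side. The new ingredient is the cycle itself, which is kept in motion by vanishing probabilities while the energy increases.

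Section 2 presents the model, and Section 3 states the results. In Section 4 we construct the cycle, and in Section 5 we embed it in a game with a unique equilibrium. Section 6 contains some remarks. Appendix A proves the stability of a recursion used in Section 4.

## 2. Model

### 2.1. Preliminaries

A finite game has action sets $S^i$ and payoff functions $u^i$ on $S=\prod_iS^i$. We take the sets $S^i$ to be disjoint, so that an action identifies its player. Functions on $S$ are extended linearly to the set $\Delta(S)$ of joint distributions, and $z^i$ denotes the marginal of $z\in\Delta(S)$ on $S^i$. A profile $q=(q^i)_i$ of mixed actions is identified with its product distribution. For $x\in S^i$ we call $q(x):=q^i(x)$ the *mass* of $x$, and write $u(x,q):=u^i(x,q^{-i})$.

The *conditional regret* from $x\in S^i$ to $k\in S^i$ is
$$C_{xk}(z):=\sum_{s^{-i}}z(x,s^{-i})\,[u^i(k,s^{-i})-u^i(x,s^{-i})].$$
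The correlated equilibria are the distributions at which all these numbers are non-positive.

The game is a *potential game* (Monderer and Shapley, 1996) if there is a function $\Phi$ on $S$ such that each $u^i-\Phi$ is independent of $s^i$. In a two-person game with identical payoffs we write the common payoff as $u(x,y)$, with the arguments in either order.

### 2.2. Dynamics

*Conditional regret-matching* is the system, for $t\ge1$,
$$\dot z=\frac{q-z}{t},\qquad \dot q(x)=\sum_k q(k)[C_{kx}(z)]_+-q(x)\sum_k[C_{xk}(z)]_+ . \tag{2.1}$$
These are equations (2.1) and (5.2) of Hart and Mas-Colell (2003), with $P(\cdot)=\frac12\|[\,\cdot\,]_+\|_2^2$. This choice of $P$ corresponds to the procedure of Hart and Mas-Colell (2000). The system is Lipschitz, so each initial condition in $\Delta(S)\times\prod_i\Delta(S^i)$ has a unique solution.

The *cumulative regrets* $R_{xk}:=tC_{xk}(z)$ satisfy
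$$\dot R_{xk}=q(x)\,[u(k,q)-u(x,q)], \tag{2.2}$$
and mass flows from $x$ to $k$ at the rate $q(x)[R_{xk}]_+/t$.

**Remark.** If $(z(t),q(t))$ is a solution on $[T,\infty)$, then $(z(Tt),q(Tt))$ is a solution on $[1,\infty)$ for the game with payoffs multiplied by $T$. In constructing an example we may therefore start at any time $T$.

## 3. Potential games

We start with what remains true. Put $\pi:=\frac12\sum_i\sum_{x,k\in S^i}[C_{xk}(z)]_+^2$.

**Theorem 3.1.** *In a finite potential game, every solution of* (2.1) *satisfies*
$$\frac{d}{dt}\big(\Phi(q)-t\pi\big)=\pi .$$
*Consequently the positive conditional regrets are $O(t^{-1/2})$, and $\Phi(z(t))$ converges.*

**Proof.** We rearrange terms as in the proof of Theorem 5.1 of Hart and Mas-Colell (2003), and add over the players:
$$t\dot\pi+2\pi=\sum_{x,k}[C_{xk}]_+\,q(x)[u(k,q)-u(x,q)]=\sum_x\dot q(x)u(x,q)=\frac{d}{dt}\Phi(q).$$
This is the identity. Thus $V:=\Phi(q)-t\pi$ increases to a finite limit $\bar v$, the function $t\pi$ is bounded, and $\int_1^\infty\pi<\infty$. Finally,
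$$t\Phi(z(t))=\Phi(z(1))+\int_1^t(V(s)+s\pi(s))\,ds,$$
and $t^{-1}\int_1^ts\pi(s)\,ds\to0$ by dominated convergence. Hence $\Phi(z(t))\to\bar v$. □

The term $t\pi$ acts as a kinetic energy, much as in the inertial dynamics of Laraki and Mertikopoulos (2015). Our main result is that the limit $\bar v$ can be far from the potential of any Nash equilibrium.

**Theorem 3.2.** *For every $\varepsilon>0$ there are a finite two-person game with identical payoffs $u:S\to[0,M]$, where $M>0$, and a non-empty open set of initial conditions $(z(1),q(1))$, with the following properties.*

1. *The game has a unique Nash equilibrium. It is pure and strict, and its payoff is $M$.*
2. *Along every solution of* (2.1) *starting in this set, the probability of player $i$'s equilibrium action tends to $0$ under both $q^i(t)$ and $z^i(t)$, for $i=1,2$. Each player has a positive conditional regret at all times.*
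3. *Along every such solution, $u(q(t))$ and $u(z(t))$ converge to a number that is at most $\varepsilon M$.*

In the same game, and from the same $z(1)$, the unconditional regret-based strategies of Hart and Mas-Colell (2003, Corollary 4.6) lead to the equilibrium.

The idea is as follows. Each player's actions are arranged on a ring. Almost all of his mass, the *bulk*, advances along the ring by moves that do not change its payoff against the opponent's bulk. The moves are timed by a small mass of the opponent, the *fuel*, which travels ahead. At each of its own moves the fuel leaves part of itself behind as a *deposit*. The deposit creates a negative regret, which later stops the bulk at the right place. The fuel shrinks geometrically, but the waiting times grow faster, so its cumulative effect does not die out.

## 4. Ring games

### 4.1. Payoffs

Let $n$ be a large even integer, and put
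$$\eta:=\tfrac87\,2^{-n},\qquad \ell:=\frac{448}{1+\eta}\,2^{-n},\qquad \theta:=\frac{(3-\eta)\ell}{224},\qquad \gamma:=2(1-\theta).$$
The *ring game of size $n$* has actions $h_j,r_j,g_j$ for $j\in\mathbb Z/n\mathbb Z$. They belong to player 1 when $j$ is odd and to player 2 when $j$ is even. The *successor* $x^+$ and the *predecessor* $x^-$ of an action $x$ are given by
$$\cdots\to g_{j-2}\to h_j\to r_j\to g_j\to h_{j+2}\to\cdots .$$

Define $U(x,\delta)$ by the following table.

| | $\delta=1$ | $3$ | $5$ | $7$ | $9$ |
|---|---|---|---|---|---|
| $h$ | $0$ | $0$ | $-12$ | $-10-\ell$ | $-24$ |
| $r$ | $0$ | $-12$ | $-11$ | $-10$ | $-24$ |
| $g$ | $0$ | $-12$ | $-10$ | $-24$ | $-24$ |

For $x\in\{h,r,g\}$ and $\delta\in\{1,3,5,7\}$, the common payoff is
$$u(x_{j+\delta},g_j)=u(x_{j+\delta},r_j)=U(x,\delta),\qquad u(x_{j+\delta},h_j)=U(x,\delta+2),$$
with two exceptions:
$$u(r_{j+3},h_j)=-11-\gamma,\qquad u(r_{j+5},h_j)=-3 .$$
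All other pairs have payoff $-24$. Thus every payoff lies in $[-24,-3]\cup\{0\}$, and a payoff of $0$ requires indices at distance at most $3$.

The next table lists $u(x^+,y)-u(x,y)$, with $x$ in the rows and $y$ in the columns.

| | $g_{j-7}$ | $g_{j-5}$ | $g_{j-3}$ | $g_{j+1}$ | $g_{j+3}$ | $g_{j+5}$ | any other $g$ | $r_{j+5}$ | $r_{j+7}$ |
|---|---|---|---|---|---|---|---|---|---|
| $h_j$ | $\ell$ | $1$ | $-12$ | $12$ | $-2$ | $14$ | $0$ | $-8$ | $14$ |
| $r_j$ | $-14$ | $1$ | $0$ | $0$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $g_j$ | $0$ | $-\ell$ | $0$ | $0$ | $0$ | $0$ | $0$ | $-\gamma$ | $7$ |

For $x=g_j$ this difference also vanishes at $y=h_{j+1}$ and $y=r_{j+1}$.

### 4.2. Ring dynamics

We first let mass flow only from an action to its successor. For use in Section 5, we allow a speed factor and small perturbations. Put $R(x):=R_{xx^+}$, and consider
$$
\begin{aligned}
\dot q(x)&=\phi(x^-)-\phi(x)+\iota_x,\qquad \phi(x):=\kappa\,q(x)[R(x)]_+/t,\\
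\dot R_{xk}&=q(x)\,[u(k,q)-u(x,q)+\omega_{xk}].
\end{aligned}\tag{4.1}
$$
Here $\kappa\in[0.1,1]$ is a constant, $\iota_x(t)\ge0$, $|\omega_{xk}(t)|\le t^{-2}$, and each player's total mass lies in $[1-t^{-2},1]$. In particular, a player's total inflow through $\iota$ after time $t$ is at most $t^{-2}$.

The bracket in the second line of (4.1) is the *gain* from $x$ to $k$. We write $F(x)$ for the gain from $x$ to $x^+$. Call $x$ *open* if $R(x)>0$ and *closed* otherwise. The *energy* $E(x):=\kappa[R(x)]_+^2/2$ satisfies
$$\dot E(x)=t\,\phi(x)F(x). \tag{4.2}$$

The motion will be described by a *record* of times $t_k<s_k<t_{k+1}$, fuel masses $f_k$ and deposits $d_k$. Their *nominal values* are
$$t_k=4^k,\qquad s_k=2\cdot4^k,\qquad f_k=2^{-k-1},\qquad d_k=(3-\eta)2^{-k-1}.$$
Given a record, put
$$a_k:=f_ks_k,\qquad b_k:=f_k(t_{k+1}-s_k),\qquad p_k:=d_ks_k,$$
$$D_k:=\ell d_k(t_{k+1}-s_k)=\ell b_kp_k/a_k .$$
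Nominally $a_k=b_k=2^k$ and $p_k=(3-\eta)2^k$.

Let $w_m:=2^{7m/4}$. *Stage $m$* is the interval $[t_m+w_m,\;t_{m+1}+w_{m+1}]$. Its two *windows* are $[s_m,s_m+w_m]$ and $[t_{m+1},t_{m+1}+w_{m+1}]$.

The first stage will have a large index $m_0$. Constants in $O(\cdot)$ and $\asymp$, and positive constants denoted $c,c'$, may depend on $n$. Terms $o(1)$ tend to $0$ as $m_0\to\infty$, uniformly in time. In stage $m$, the notation $X\simeq Y$ means $X=Y(1+O(2^{-m/4}))$.

We say that the system is in *position $m$* if the following hold at time $t_m+w_m$.

**(H1)** We have $q(g_{k+4})\simeq d_k$ for $m-3\le k\le m-1$, and $q(r_{k+6})\simeq f_k$ for $k=m-2,m-1$. Apart from these five actions and the two actions $g_{m-1},g_m$, which carry the bulks, every action has mass at most $4^{-m}$.

**(H2)** These seven actions are closed, with
$$
\begin{aligned}
R(g_{k+4})&\simeq-D_k\qquad(m-4\le k\le m-1),\\
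R(g_{m-1})&\simeq-D_{m-5}-\gamma f_{m-2}(t_m-t_{m-1}),\\
R(r_{m+5})&\simeq-14b_{m-1},\\
R(r_{m+4})&\simeq-14b_{m-2}+f_{m-2}(t_m-t_{m-1}).
\end{aligned}
$$

**(H3)** All other actions are open, with
$$
\begin{aligned}
E(g_{k-1})&\simeq7(a_k+b_k)&&(m+5-n\le k\le m-1),\\
E(r_{k+6})&\simeq a_k+15b_k&&(m-n\le k\le m-3),\\
2^{-j}E(h_j)&\in[128,140]&&(m-n<j\le m).
\end{aligned}
$$

The last expression in (H2) is nominally $-8\cdot2^{m-2}$. So for a nearly nominal record, the regrets $R(x)$ have order $2^m$ at closed actions and order $2^{m/2}$ at open ones.

### 4.3. The stages

**Proposition 4.1.** *Let $n$ be a sufficiently large even integer, and let $m_0$ be sufficiently large given $n$. Suppose that at time $T:=4^{m_0}+w_{m_0}$ a solution of* (4.1) *is in position $m_0$ for the nominal record, with relative errors at most $2^{1-m_0/4}$ and with $2^{-j}E(h_j)\in[129,131]$ in* (H3). *Then the record can be continued so that the solution passes through position $m$ for every $m\ge m_0$. Each stage runs as in Steps 1–4 below, and all entries of the record are within a factor $1+o(1)$ of their nominal values.*

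**Proof.** We use three facts about times $t\asymp4^m$.

*Draining.* Let $x_1,\dots,x_J$ be consecutive actions. Suppose that on some interval $x_1^-$ is closed and $R(x_i)\ge c2^{m/2}$ for all $i$. Then $V:=\sum_i2^{-i}q(x_i)$ satisfies
$$\dot V\le-\tfrac12\sum_i2^{-i}\phi(x_i)+\sum_i\iota_{x_i}\le-c'2^{-3m/2}V+\sum_i\iota_{x_i}.$$
So once a time $w_m/4$ has elapsed, each $x_i$ has mass at most $4^{-m-1}$.

*Opening.* Suppose that $R(x)=0$ and $q(x)=\mu$ at the start of a window, and that $F(x)\simeq F>0$ in the window, where $\mu F\asymp2^{-m}$. After a time $2^{3m/2}$ we have $R(x)\ge c2^{m/2}$. Indeed, if $x$ keeps half its mass throughout that time, this follows from (4.1). Otherwise (4.2) gives $E(x)\ge c2^m$.

*Closing.* Suppose that $x$ has energy $E\asymp2^m$ at the start $s$ of a window, and that $F(x)\simeq-F$ in the window, for a constant $F>0$. By (4.2), its outflow is at most $(1+O(2^{-m/4}))E/(Fs)$. If $x$ has received at least $2E/(Fs)$, it therefore retains a mass of at least $c2^{-m}$. It then closes within a further time $O(2^{3m/2})$, having released a mass $\simeq E/(Fs)$.

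We argue by induction on $m$. Assume that the earlier stages have run as described, and that the record so far is within a factor $1\pm\rho$ of nominal, where $\rho>0$ is small given $n$. The formulas below then put the new entries within $1+O(\rho)$ of nominal, which justifies the stated order of events.

The small masses on the open actions in (H1), together with the inflows $\iota$, amount to $O(4^{-m})$. They cannot circulate, since each player has a closed action. Their effect on an energy during the stage is thus $O(1)$, and we do not mention them again.

**Step 1.** *Waiting until $s_m$.* As long as the seven actions remain closed, their masses are essentially constant. By the table of gains,
$$\dot R(r_{m+4})\simeq f_{m-2},\qquad \dot R(r_{m+5})\simeq f_{m-1},$$
$$\dot R(g_{m-1})\simeq-\gamma f_{m-2},\qquad \dot R(g_m)\simeq-\gamma f_{m-1},$$
and $\dot R=O(4^{-m})$ at the three deposits. The first regret to reach zero is $R(r_{m+4})$, and we define $s_m$ as the time at which it does. (Nominally $R(r_{m+5})$ would reach zero only at $2\cdot4^{m+1}$, after the end of the stage.) By (H2),
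$$f_{m-2}(s_m-t_{m-1})\simeq14b_{m-2},\qquad f_{m-2}s_m\simeq a_{m-2}+15b_{m-2}. \tag{4.3}$$
At that time $R(g_{m-1})\simeq-D_{m-5}-14\gamma b_{m-2}$.

**Step 2.** *The fuel moves.* In the window after $s_m$, mass times gain is $O(2^{-m})$ at each of the other six closed actions. Their regrets change by $O(2^{3m/4})$, so they stay closed. Up to $O(2^{-m})$, the moving player faces $g_{m-1}$. His gains at
$$r_{m+4},\quad g_{m+4},\quad h_{m+6},\quad r_{m+6}$$
are therefore $\simeq1,\ -\ell,\ \ell,\ -14$, respectively. We apply the three facts in turn.

- The action $r_{m+4}$ opens and drains into $g_{m+4}$. By (4.2) and (4.3) it ends with energy $\simeq a_{m-2}+15b_{m-2}$.
- The action $g_{m+4}$ closes after releasing a mass $\simeq v_m/s_m$, where
$$v_m:=7(a_{m+5-n}+b_{m+5-n})/\ell .$$
Nominally $v_m=(1+\eta)2^m$, so it releases the fraction $(1+\eta)/4$ of what it receives.
- This mass drains through $h_{m+6}$, whose energy rises by $\simeq\ell v_m$.
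- The action $r_{m+6}$ closes after releasing a mass $\simeq(a_{m-n}+15b_{m-n})/(14s_m)$. We call this mass the *overflow*. Nominally it is $\eta2^m/s_m$.
- The overflow drains around the ring into $g_m$. Its gains on the way are $O(2^{-m})$, except at $h_{m-6},h_{m-4},h_{m-2}$, where they are $\simeq14,-2,12$. These three energies change by at most $15\eta2^m$, and the others by $O(1)$. So all these actions keep regrets of order $2^{m/2}$.

The total time needed is at most $3w_m/4+O(2^{3m/2})<w_m$. Define $d_m$ and $f_m$ as the masses of $g_{m+4}$ and $r_{m+6}$ at the end of the window. Then
$$p_m\simeq a_{m-2}+15b_{m-2}-v_m,\qquad a_m\simeq v_m-\frac{a_{m-n}+15b_{m-n}}{14}. \tag{4.4}$$
The two newly closed actions have regrets $O(2^{3m/4})$.

**Step 3.** *Waiting until $t_{m+1}$.* Now
$$\dot R(g_{m-1})\simeq7f_m,\qquad \dot R(g_{m+4})\simeq-\ell d_m,\qquad \dot R(r_{m+6})\simeq-14f_m .$$
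The other closed actions behave as in Step 1. Define $t_{m+1}$ as the time at which $R(g_{m-1})$ reaches zero. Then
$$7b_m\simeq14\gamma b_{m-2}+D_{m-5}. \tag{4.5}$$
At that time $R(g_{m+4})\simeq-D_m$ and $R(r_{m+6})\simeq-14b_m$.

**Step 4.** *The bulk moves.* The actions $g_m$ and $g_m^+$ have equal payoffs against each of $g_{m-1},h_{m+1},r_{m+1},g_{m+1}$. So in the window after $t_{m+1}$, mass times gain is again $O(2^{-m})$ at all the other closed actions, and they stay closed. The opponent's masses being essentially constant,
$$F(g_{m-1})\simeq7f_m,\qquad F(h_{m+1})\simeq12d_{m-2}-2d_m-8f_m,\qquad F(r_{m+1})=O(4^{-m}).$$
The second gain is nominally $(130-46\eta)f_m$. Hence $g_{m-1}$ opens and the bulk drains into $g_{m+1}$. By (4.2), $E(r_{m+1})$ changes by $O(1)$, and at the end
$$E(g_{m-1})\simeq7(a_m+b_m),\qquad 2^{-(m+1)}E(h_{m+1})\in[129,131].$$
For the last claim we used that the previous energy of $h_{m+1}$ was at most $140\cdot2^{m+1-n}$.

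**Step 5.** *Completing the induction.* Steps 1–4 give position $m+1$, once we check the bounds on $E(h_j)$. The number $2^{-j}E(h_j)$ starts in $[129,131]$, either at time $T$ or at the end of stage $j-1$. Before the next passage of the bulk it rises once, in stage $j+n-6$, by an amount between $6$ and $8$. All its other changes add up to less than $1$, since $\eta$ is small. It thus stays in $[128,140]$.

The error constants do not grow with $m$. The numbers $d_m,f_m$ are defined as actual masses. Each relation in (H2) is created from (H1), and each relation $\simeq$ in (H3) from (H1) and (H2). A relation is then carried through at most $n$ stages.

Therefore (4.3)–(4.5) hold up to stage $m$ with uniform constants. By Lemma A.1 in Appendix A, the record up to stage $m$ is within a factor $1+O(2^{-m_0/4})$ of nominal. For large $m_0$ this restores the hypothesis with $\rho$. □

### 4.4. The other regrets

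We must now show that mass has no reason to leave its route.

A *visit* to $g_j$ is the interval $[t_j,t_{j+2}+w_{j+2}]$, and a visit to $h_j$ or $r_j$ is the window $[t_j,t_j+w_j]$. Each action is visited once every $n$ stages. The *weight* of a set of times for the action $x$ is the integral of $q(x)$ over that set. Steps 1–4 yield the following.

**(V)** A visit to $g_j$ has weight $\asymp4^j$, and a visit to $h_j$ or $r_j$ has weight $\asymp2^{3j/2}$. The time until the next visit has weight $O(2^j)$. During a visit to $x$ we have $u(x,q)=O(2^{-j})$.

The second estimate holds because a mass $\simeq1$ leaves at a rate $\kappa R/t\asymp2^{-3j/2}$ per unit of mass.

The *rise* and the *fall* of a function on an interval are its positive and negative variations there. Summing them gives the following principle.

**(B)** Cut time into consecutive blocks. Suppose that the rise in each block is at most half the fall in the preceding one. Then the function never exceeds its initial value plus its rise in the first block. In each later block it stays below this bound by at least half the fall in the preceding block.

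**Proposition 4.2.** *Under the assumptions of Proposition* 4.1, *for every action $x$ and every action $k\notin\{x,x^+\}$ of the same player,*
$$R_{xk}(t)\le R_{xk}(T)+o(1)\,T\qquad\text{for all }t\ge T.$$

**Proof.** In the first three cases we apply (B) to blocks of $n$ stages, and $m$ denotes a stage in the block.

*Case 1: $k$ is worse than $x$ during a visit.* For $x=g_j$, this means that $k$ has a negative payoff against $g_{j-1}$ or $g_{j+1}$. For $x=h_j$ or $r_j$, it means a negative payoff against $g_{j-1}$. Since no payoff is positive, (V) shows that the fall in each block has the order of the weight of a visit, while the rise is $o(1)$ times that weight. So (B) applies.

By the payoff table, the remaining pairs are $(g_j,r_j)$ and those with
$$x\in\{h_j,r_j\},\qquad k\in\{r_{j-2},g_{j-2},h_j,r_j,g_j,h_{j+2}\}.$$

*Case 2: $x=g_j$ and $k=r_j$.* The gain is $-1$ against $g_{j-5}$, so the deposit produces a fall of order $2^m$. The gain is $0$ against $g_{j-3}$, against $g_{j-1}$, and against all actions with indices from $j+1$ to $j+7$. Hence the rise is $O(1)$ outside the windows and $O(2^{-m}w_m)=O(2^{3m/4})$ inside them. So (B) applies.

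*Case 3: $x=r_j$.* While the fuel rests at $r_j$, the opponent's bulk is first at $g_{j-7}$ and then at $g_{j-5}$. The corresponding pairs of gains are $(-1,-1)$ for $k=r_{j-2}$, $(0,-1)$ for $k=g_{j-2}$, and $(-\ell,-1)$ for $k=h_j$. During the visit the gains are $O(2^{-m})$. Again the fall has order $2^m$ and the rise is $O(2^{3m/4})$.

For $k=h_{j+2}$, apply the same argument to $R_{xk}-R(x)$, whose pair of gains is $(0,-\ell)$. We have $R(x)\le O(2^{m/2})$ throughout, and $|R(x)|=O(2^{m_0})$ at time $T$. The last assertion of (B) gives the result.

*Case 4: $x=h_j$.* Here the blocks are the intervals $[t_j,t_{j+n}]$ between the starts of successive visits. The rise before the end of the first complete block is $O(2^{3m_0/2})=o(1)T$. The numerical constants that follow do not depend on $n$.

Let $R_0$ and $R_1$ be the values of $R(h_j)$ at the start and the end of the visit, and put $Q_j:=2^j/(\kappa R_1)$. The energy bounds give $R_0\le0.01R_1$ and $Q_{j+n}\le2^{1+n/2}Q_j$. They also give $R(h_j)\in[0.98R_1,1.05R_1]$ for the rest of the block. We split the weight of the block into three parts.

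- *The visit.* Let $V$ be its weight, and let $F$ be the essentially constant value of $F(h_j)$. Then $FV\simeq R_1-R_0$ and $t_jF\simeq\kappa(R_1^2-R_0^2)/2$. Hence $V\simeq2t_j/(\kappa(R_1+R_0))$, so $f_{j-1}V\in[1.9Q_j,2.1Q_j]$.
- *The passage of the fuel in stage $j+n-6$.* Here $\int t\phi(h_j)\,dt=(1+o(1))\,7\cdot2^j/\ell$. The weight thus lies in $[6Q_j/\ell,\,8Q_j/\ell]$.
- *The remainder.* Overflows pass in stages $m\le j+n-8$, each with $\int t\phi(h_j)\,dt\le2\eta2^m$. The remaining weight is therefore at most $Q_j$.

For $k=g_{j-2}$, the gain is $\simeq-7f_{j-1}$ during the visit, $\simeq\ell$ during the passage of the fuel, and $O(2^{-j})$ during overflows. So in each block $R_{xk}$ first falls by at least $13Q_j$ and then rises by at most $9Q_j$. This suffices.

For $k\in\{r_{j-2},g_j,h_{j+2}\}$, the gain during the passage of the fuel is at most $-1+\ell+o(1)$. The fall is thus at least $5Q_j/\ell\ge2^nQ_j/100$. During the visit the opponent has mass at most $17f_{j-1}$ outside $g_{j-1}$. So the rise in the block is at most $25(17\cdot2.1+1)Q_j<1000Q_j$. Since $Q_{j+n}\le2^{1+n/2}Q_j$, principle (B) applies for large $n$. □

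## 5. A game with a unique Nash equilibrium

In a single ring the two bulks are always best replies to each other. We now run two rings with different periods. Their relative position keeps changing, and this lets us add profitable actions for which no positive regret ever builds up.

### 5.1. The game

Fix a large even $n$, and take two ring games, of sizes $2n$ and $3n$. In the game $\Gamma_0$ each player has his actions from both rings, and the payoff is $0$ when the players choose from different rings.

The game $\Gamma_0$ has finitely many Nash equilibrium payoffs. Indeed, if $(x,y)$ and $(x',y')$ are equilibria with the same supports, then $u(x,y)=u(x',y)=u(x',y')$. Choose $\sigma\in(0,1)$ such that none of these payoffs lies in $[-\sigma,0)$.

Call a set $W$ of ring actions of one player *small* if it lies in one ring, or if in each ring its indices lie among seven consecutive ones. Let $K\ge24$ and $L>2$. The game $\Gamma$ gives each player the following *extra actions*:

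- an action $e_*$, with payoff $-\sigma$ against every ring action;
- for each small set $W$ of the opponent's ring actions, an action $e_W$, with payoff $1$ against $W$ and $-K$ against the other ring actions.

When both players use extra actions, the common payoff is $L$ plus the number of players who use $e_*$.

**Lemma 5.1.** *Given $K$, for all large $L$ the only Nash equilibrium of $\Gamma$ is the strict equilibrium $(e_*,e_*)$.*

**Proof.** At every equilibrium of $\Gamma_0$ some extra action is strictly profitable. If the payoff is negative, $e_*$ is such an action. If the payoff is $0$, then all pairs in the product of the supports have payoff $0$. Either some support lies in one ring, or both supports meet both rings. In the latter case, the indices that a player uses in a ring are all within $3$ of a single index of his opponent. In either case some support $W$ is small, and $e_W$ earns $1$.

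Consider an equilibrium of $\Gamma$ in which some player uses a ring action. His payoff is at most $1$. Comparing with $e_*$ shows that his opponent puts mass at most $2/L$ on extra actions. The opponent then uses a ring action too, so this bound holds for both players.

If such equilibria existed for arbitrarily large $L$, a limit point would be an equilibrium of $\Gamma_0$. Since payoffs between extra actions are positive, no extra action would be profitable there, a contradiction. So for large $L$ only extra actions are used, and against them $e_*$ is the unique best reply. □

### 5.2. Initial conditions

We choose the parameters in the order $n,\sigma,K,L,m_0$, and start at $T=4^{m_0}+w_{m_0}$.

Suppose that the players have masses $\mu^1,\mu^2$ on one of the rings. To *normalize* this ring, divide player $i$'s masses by $\mu^i$, divide the cumulative regrets by $\mu^1\mu^2$, and put $\kappa=\mu^1\mu^2$. Consider the following conditions at time $T$.

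**(I1)** Each player's mass on each ring lies in $(0.4,0.6)$. Each normalized ring is in position $m_0$ for its nominal record, with $E(h_j)$ approximating $130\cdot2^j$. All relative errors are less than $2^{-m_0/4}$, and the mass bounds in (H1) are strict.

**(I2)** For each ring action $x$, we have $C_{xk}<-\beta$ when $k=e_*$ or $k$ is a ring action other than $x,x^+$. We have $C_{xk}<-\beta_0K$ when $k=e_W$.

**(I3)** Each extra action has a conditional regret greater than $\beta$ to some ring action. Each player's total mass on extra actions is less than $T^{-3}$.

**Lemma 5.2.** *There is $\beta_0>0$, depending only on $n$, with the following property. For all large $K$ and every $L$ there is $\beta>0$ such that* (I1)–(I3) *define a non-empty open set for all large $m_0$.*

**Proof.** The conditions are open, and the masses can be chosen directly. It remains to choose $z(T)$.

Start with the uniform distribution on the following cells: all pairs of actions from different rings, and all pairs $(x_j,g_{j-1})$ within a ring. In these cells the payoff is $0$, and it remains $0$ if either player switches to the successor. So $C_{xx^+}=0$, the other regrets between ring actions are non-positive, and $C_{xe_*}<0$.

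Each ring action $x$ is paired with all the opponent's actions in the other ring, and with at least one in its own ring. No small set contains all of these. If $J$ is the number of cells, it follows that $C_{xe_W}\le1-K/J$. Take $\beta_0=1/(4J)$ and $K\ge2J$.

Next, for each ring action $x$, add a small weight $\tau$ to both $(x,e_{\{x\}})$ and $(x,e_{\{x^+\}})$. This leaves $C_{xx^+}$ unchanged, and lowers the regrets from $x$ to all other ring actions by $\tau(K+1)$. It also gives $e_{\{x\}}$ a regret $\tau(K-1)$ to the actions in the ring not containing $x$.

For each remaining extra action $e$, add a weight $\tau'\ll\tau$ to one cell $(e,y)$, where $y$ is a ring action with $u(e,y)<0$. This gives $e$ a positive regret to the ring not containing $y$. After rescaling to total weight $1$, the regret inequalities in (I2) and (I3) hold for some $\beta>0$.

Finally, shifting weight between $(x,e_{\{x\}})$ and $(x,e_{\{x^+\}})$ moves $C_{xx^+}$ in either direction, and changes no other regret from a ring action to its successor. The values that (I1) requires are $O(2^{m_0}/T)=o(1)$. They can thus be reached by shifts much smaller than $\tau$, which preserve (I2) and (I3) with a fixed $\beta>0$. □

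### 5.3. Proof of the main result

**Proof of Theorem 3.2.** Take an initial condition satisfying (I1)–(I3). Consider the modification of (2.1) in which a ring action sends mass only to its successor. We show that along its solution all the other regrets from ring actions stay negative. It is then also the solution of (2.1).

**Step 1.** *The extra actions vanish.* Let $\nu(t)$ be a player's mass on extra actions. No mass enters them from the rings. As long as each has a cumulative regret of at least $3$ to a ring action, $\dot\nu\le-3\nu/t$, and so $\nu(t)\le t^{-3}$. By (2.2) these regrets then change by $o(1)$ in total. They start above $\beta T$, so the bound on $\nu$ holds forever.

**Step 2.** *Regrets within a ring.* Normalize each ring by the limits of the players' masses on it. Payoff differences within a ring do not depend on play in the other ring. By Step 1, each normalized ring therefore satisfies (4.1) and the assumptions of Proposition 4.1. By Proposition 4.2 and (I2), the regrets within a ring, other than those to successors, stay negative.

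**Step 3.** *The remaining regrets.* Let $x$ be a ring action. By (V), $u(x,q)=o(1)$ during its visits, and the weight between visits is negligible in comparison with theirs.

Both records satisfy $t_j=(1+o(1))4^j$. So during a visit to $x$ that starts at $t_j$, the opponent's bulk in the other ring has indices within $3$ of $j$. From one visit to the next, $j$ changes by $\pm n$ modulo the size of the other ring. Hence, given any seven consecutive indices of the other ring, that bulk avoids them throughout at least one of any two consecutive visits. This yields the following upper bounds on the gain from $x$ to $k$.

| $k$ | in every visit | in at least one of two consecutive visits |
|---|---|---|
| $e_*$ | $-\sigma/2$ | $-\sigma/2$ |
| in the other ring | $o(1)$ | $-1$ |
| $e_W$ | $2$ | $-K/4$ |

When $W$ lies in one ring, the last bound holds in every visit, since one of the opponent's two bulks is always outside $W$.

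Apply (B) to blocks consisting of three full turns of the ring of $x$. Each block contains two consecutive complete visits. In the first two rows, the rise in a block is $o(1)$ times the fall in the preceding one, and the rise in the first block is $o(1)T$.

In the last row, the ratio of the rise to the preceding fall is $O(1/K)$, and the rise in the first block is $O(T)$. The constants here depend only on $n$. Choose $K$ so that the ratio is at most $1/2$ and the first rise is less than $\beta_0KT$. By (I2), all these regrets stay negative.

**Step 4.** *Conclusion.* We have identified the solution of (2.1). Each player always has open actions, and thus positive conditional regrets. The probability of $e_*$ tends to $0$ under $q^i(t)$ by Step 1, and hence also under $z^i(t)$. By (V), $u(q(t))\to0$, and hence $u(z(t))\to0$.

The payoffs of $\Gamma$ lie in $[-K,L+2]$. Choose $L$ so that Lemma 5.1 applies and $K\le\varepsilon(K+L+2)$. Add $K$ to all payoffs, which does not affect the dynamics, and multiply them by $T$, as in the Remark of Section 2.2. The theorem follows with $M=T(K+L+2)$. □

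## 6. Remarks

(a) By Corollary 5.2 of Hart and Mas-Colell (2003), every limit point of $z(t)$ in our example is a correlated equilibrium. None of them uses an action of the Nash equilibrium. Thus, even in two-person games with identical payoffs, the set of correlated equilibria in that corollary cannot be replaced by the convex hull of the Nash equilibria.

(b) Play does not approach equilibrium along any sequence of times. Since the equilibrium is unique, compactness gives a positive number such that, at all large times, some player can gain at least that much by deviating from $q(t)$. The same holds for $(z^1(t),z^2(t))$.

(c) The example is robust to the initial condition, but its construction relies on exact ties in the payoffs. We do not know whether there is an open set of potential games in which convergence fails. The proof also uses the linearity of the switching rates in the positive regrets, so it does not cover other choices of the function $P$.

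(d) Theorem 3.2 concerns the deterministic system (2.1). It makes no claim about the discrete-time procedure of Hart and Mas-Colell (2000), in which regrets are computed from realized actions.

## Appendix A. Stability of the recursion

Relations (4.3)–(4.5) hold exactly for the nominal record, by the choice of $\eta$, $\ell$ and $\gamma$. We show here that small errors do not accumulate.

**Lemma A.1.** *Let $n$ be a sufficiently large even integer. Suppose that the record is nominal before stage $m_0$, and that* (4.3)–(4.5) *hold for $m_0\le m\le m_1$ with relative errors at most $A2^{-m/4}$. If $m_0$ is large given $n$ and $A$, then all entries up to stage $m_1$ are within a factor $1+O(2^{-m_0/4})$ of nominal. The constant depends only on $n$ and $A$.*

**Proof.** Let $X_m\in\mathbb R^3$ consist of the logarithms of the ratios of $a_m,b_m,p_m$ to their nominal values. Put $Y_m:=(X_m,\dots,X_{m-n+1})$. By (4.4) and (4.5),
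$$Y_m=G(Y_{m-1})+O(2^{-m/4}).$$
The map $G$ is smooth near $0$ and $G(0)=0$. By homogeneity, $G(Y+\tau\mathbf 1)=G(Y)+\tau\mathbf 1$. We claim that $1$ is a simple eigenvalue of $G'(0)$ and that all other eigenvalues have modulus less than $1$.

The non-zero eigenvalues are, with multiplicities, the reciprocals of the roots $\xi$ of the determinant of the linearized system
$$
\begin{aligned}
\hat a&=\tfrac{1+\eta}{2}\,\xi^{n-5}(\hat a+\hat b)-\tfrac{\eta}{16}\,\xi^n(\hat a+15\hat b),\\
(3-\eta)\hat p&=\tfrac14\,\xi^2(\hat a+15\hat b)-\tfrac{1+\eta}{2}\,\xi^{n-5}(\hat a+\hat b),\\
\hat b&=(1-\theta)\xi^2\hat b+\theta\xi^5(\hat b+\hat p-\hat a).
\end{aligned}
$$
For $|\xi|\le1$ the first equation gives $\hat a=\chi\hat b$, where
$$\chi(\xi):=\frac{8(1+\eta)\xi^{n-5}-15\eta\xi^n}{16-8(1+\eta)\xi^{n-5}+\eta\xi^n}.$$
The denominator has modulus at least $7$. After eliminating $\hat p$, the roots in the closed unit disk are those of
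$$(1-\theta)\xi^2+\theta\psi(\xi)=1, \tag{A.1}$$
where
$$\psi(\xi):=\xi^5\left[1-\chi+\frac{\xi^2(\chi+15)-2(1+\eta)\xi^{n-5}(\chi+1)}{4(3-\eta)}\right].$$

On the disk, $|\psi|\le B$ and $|\psi'|\le Bn$ for an absolute constant $B$. Moreover $\chi(1)=\psi(1)=1$. As $n\to\infty$ through even values,
$$\chi(-1)\to-\tfrac13,\qquad \psi(-1)\to-\tfrac83,\qquad n\theta\to0 .$$

A root of (A.1) in the disk satisfies $|1-\xi^2|\le(B+1)\theta$, so it lies within $(B+1)\theta$ of $1$ or of $-1$. In the part of the disk that close to $1$, the derivative of the left side of (A.1) is close to $2$. So $\xi=1$ is the only root there, and it is simple. In the part that close to $-1$, we have $\operatorname{Re}\psi<0$. A root there would satisfy $(1-\theta)|\xi|^2=|1-\theta\psi|>1$, which is impossible. This proves the claim.

The map induced by $G$ on $\mathbb R^{3n}/\mathbb R\mathbf 1$ is therefore a contraction near $0$ in a suitable norm, with some constant $\lambda\in(2^{-1/4},1)$. Since $Y_{m_0-1}=0$, any two coordinates of $Y_m$ differ by $O(2^{-m_0/4}\lambda^{m-m_0})$. Summing over $m$ gives
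$$\max_m\|X_m\|=O(2^{-m_0/4}),\qquad \sum_m|\log(b_m/a_m)|=O(2^{-m_0/4}).$$

By (4.3), $s_m/s_{m-2}\simeq1+15b_{m-2}/a_{m-2}$. Multiplying these relations yields $s_m=2\cdot4^m(1+O(2^{-m_0/4}))$. The remaining entries are $f_m=a_m/s_m$, $d_m=p_m/s_m$ and $t_{m+1}=s_m(1+b_m/a_m)$, and the result follows. □
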